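# Euclidean Spanners and Non-regular Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for spanners of general metrics come from graphs of large girth. How much of such a bound survives in Euclidean space depends on the distortion with which these graphs embed there. Linial [Lin02] asked for the least Euclidean distortion of a graph of girth $g$ and minimum degree at least 3. The published bounds are $\Omega(\sqrt g)$ and $O(g)$.

We show that the answer is $\Theta(\sqrt g)$, and that it is $\Theta(g^{1-1/\min(p,2)})$ in $L_p$ for every fixed $1\le p<\infty$. Our graphs need not be regular: one vertex may have very large degree, and all others have any prescribed degree $k\ge 3$.

We also determine the exponent for Euclidean spanners at a single scale, in terms of local density. Suppose that pairs at distance at most 1 must be joined by paths of length at most $c\ge 16$, and that balls of radius $c$ around the input points contain at most $\lambda$ of them. Then the worst-case number of edges per point is $\lambda^{\Theta(1/c^2)}$, up to a factor $O(\log\lambda)$, even with Steiner vertices and any number of hops. We do not obtain the corresponding lower bound in terms of the total number of points. We show that it would follow from regular examples of distortion $O(\sqrt g)$ and arbitrarily large degree.

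## 1 Introduction

Let $(X,\rho)$ be a finite metric space. A weighted undirected graph $H$ whose vertex set contains $X$ is a *spanner of dilation $c$* if its shortest-path distance satisfies $\rho\le\rho_H\le c\rho$ on $X$. Vertices outside $X$ are *Steiner vertices*. They need not lie in any ambient space.

Every $n$-point metric has a spanner of dilation $O(c)$ with $O(n^{1+1/c})$ edges [PS89], and dense graphs of large girth show that the exponent has the right form. For Euclidean metrics of any dimension, Har-Peled, Indyk and Sidiropoulos [HIS13] lowered the size to roughly $n^{1+1/c^2}$. They proved a matching bound on the hypercube for spanners whose paths have two hops. Krauthgamer and Petruschka [KP26] extended that bound to Steiner vertices. They also showed that with three hops the hypercube has a near-linear spanner of constant dilation.

The girth argument is insensitive to the number of hops [RR98], so it is natural to carry it over to Euclidean space. If a graph of girth $g$ embeds with distortion $\Delta$, then every spanner of the image with dilation below $g/(6\Delta)$ has at least as many edges as the graph. This is useful only if $\Delta$ can be much smaller than $g$.

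Linial, London and Rabinovich [LLR95] conjectured that it cannot. Linial, Magen and Naor [LMN02] proved $\Delta=\Omega(\sqrt g)$ for regular graphs of degree at least 3, and their argument needs only the bound on the minimum degree. Linial [Lin02] asked for the right order of magnitude among graphs with all degrees at least 3.

The closest earlier work is on homology covers. Arzhantseva, Guentner and Špakula [AGŠ12] used them to embed graphs of growing girth coarsely into Hilbert space. Ostrovskii [Ost12] used them to obtain constant distortion in $L_1$. These covers have very large diameter, so their $L_1$ embeddings do not give a useful bound on Euclidean distortion.

**Our results.** We first answer Linial's question (Theorems 2.1 and 2.2). For all $k,g\ge3$ there is a graph of girth at least $g$ and diameter less than $2g$ with the following properties:

- All vertices but one have degree $k$, and the remaining vertex has degree at least $k$.
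- It embeds into $L_1$ with distortion 10, and into $\ell_2$ with distortion $\sqrt{20g}$.

Among graphs of minimum degree at least 3, its distortion is of optimal order in every fixed $L_p$, $1\le p<\infty$.

We next consider spanners that must serve only the pairs at distance at most 1, within length $c\ge16$. This is the problem solved at each scale in [HIS13]. Let $\lambda$ be the largest number of input points within distance $c$ of an input point. In $\ell_p$, for $1\le p\le2$, we show that $O(n\lambda^{O(1/c^p)}\log\lambda)$ edges and two hops suffice. We also show that $\Omega(n\lambda^{1/c^p})$ edges can be necessary with any number of hops (Theorems 3.1 and 3.2). Thus extra hops and Steiner vertices can improve this local exponent only by a constant factor.

These results fall short of an $n^{1+\Omega(1/c^2)}$ lower bound for unrestricted Euclidean spanners, because in our examples $n$ is much larger than $\lambda$. They also leave open the optimal distortion of *regular* graphs. Theorem 4.1 relates the two problems: regular graphs of arbitrarily large degree and distortion $O(\sqrt g)$ would give that lower bound.

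**Our techniques.** A homology cover lies in a Hamming cube, and its graph metric agrees with the Hamming metric up to the girth of the base. We identify all points of a net in the cover to a single vertex. This keeps the girth large and brings the diameter down to $O(g)$. We show that the identification costs only a constant factor in $L_1$. Taking square roots then gives the Euclidean embedding.

The cover is from [AGŠ12, Ost12]. Collapsing a subset of a metric space to a point appears in [MN04], and truncation of $L_1$ metrics in [MN15]. Our edge count is a form of the argument of Rabinovich and Raz [RR98]. Our spanner construction is a local version of the hashing construction of [HIS13, AI06].

## 2 Large girth and distortion $O(\sqrt g)$

We write $\rho_G$ for the shortest-path metric of a graph $G$. A map has *distortion* at most $\Delta$ if, after rescaling, it multiplies every distance by a factor in $[1/\Delta,1]$. For $x,y\in\{0,1\}^E$ we write $|x+y|$ for the Hamming distance, with addition modulo 2.

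### 2.1 The homology cover

We include a proof of the form of the construction that we need.

**LEMMA 2.1.** ([AGŠ12, Ost12]) *For all integers $k,\ell\ge3$ there is a connected $k$-regular graph $A$ of girth at least $\ell$, with $V(A)\subseteq\{0,1\}^E$ for a finite set $E$, such that for all $x,y\in V(A)$:*

(i) $|x+y|\le\rho_A(x,y)$.

(ii) *If $|x+y|<\ell$, then $|x+y|=\rho_A(x,y)$.*

*Proof.* Let $B$ be a finite $k$-regular graph of girth at least $\ell$ [ES63], let $E=E(B)$, and fix a vertex $b$ of $B$. For $x\subseteq E$, let $\partial x\in\{0,1\}^{V(B)}$ be the set of vertices of odd degree in $x$.

Consider the sets $x$ for which $\partial x=b+v$ for some vertex $v$, and write $v=v(x)$. Join $x$ to $x+e$ for each edge $e$ incident to $v(x)$. Then $v(x+e)$ is the other endpoint of $e$, so this defines a $k$-regular graph. Let $A$ be its component containing the empty set.

The map $x\mapsto v(x)$ takes a cycle of $A$ to a closed non-backtracking walk in $B$. Hence $A$ has girth at least $\ell$. Each edge of $A$ changes one coordinate, which gives (i).

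Suppose that $0<|x+y|<\ell$. Then $x+y$ is a nonempty forest in $B$, and $\partial(x+y)=v(x)+v(y)$. It therefore has at most two leaves, so it is a path from $v(x)$ to $v(y)$. Adding the edges of this path to $x$, in order, gives a path in $A$ from $x$ to $y$. This proves (ii). ∎

### 2.2 Reducing the diameter

The next lemma lets us truncate Hamming distances at a threshold that varies from point to point.

**LEMMA 2.2.** *Let $X\subseteq\{0,1\}^E$, and let $h:X\to[0,\infty)$ satisfy $|h(x)-h(y)|\le|x+y|$. Put*
$$m(x,y)=\min\{|x+y|,\ h(x)+h(y)\}.$$
*There is a map $\Phi$ from $X$ to the nonnegative functions in an $L_1$ space such that*
$$\tfrac12\, m(x,y)\le\|\Phi(x)-\Phi(y)\|_1\le5\,m(x,y).$$

*Proof.* For $t>0$, choose $J\subseteq E$ by including each coordinate independently with probability $1-e^{-1/t}$. Let $\varphi_t(x)$ be the distribution of the pair $(J,x|_J)$, viewed as a vector. The restrictions of $x$ and $y$ agree exactly when $J$ misses $x+y$. Hence
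$$\|\varphi_t(x)\|_1=1,\qquad \|\varphi_t(x)-\varphi_t(y)\|_1=2\left(1-e^{-|x+y|/t}\right).$$

Let $I_x=[h(x),2h(x)]$. Define $\Phi(x)$ to be the vector-valued function of $t>0$ that equals $\varphi_t(x)$ on $I_x$ and vanishes elsewhere. Its norm is $h(x)$.

Fix $x,y$, and write $r=|x+y|$, $a=h(x)$ and $b=h(y)$. We may assume that $a\ge b$. We may also assume that $a>0$, since otherwise both images vanish and $m(x,y)=0$. We have
$$\|\Phi(x)-\Phi(y)\|_1=|I_x\triangle I_y|+\int_{I_x\cap I_y}2\left(1-e^{-r/t}\right)dt. \tag{2.1}$$

The first term is at most $3(a-b)\le3r$. The second is at most $\int_a^{2a}(2r/t)\,dt\le2r$. The left side is also at most $a+b$, by the triangle inequality. This gives the upper bound.

For the lower bound we use $2(1-e^{-u})\ge\min\{1,u\}$. Every $t\in I_x$ contributes at least $\min\{1,r/(2a)\}$ to (2.1), whether or not it lies in $I_y$. Since $I_x$ has length $a$,
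$$\|\Phi(x)-\Phi(y)\|_1\ge\min\{a,r/2\}\ge\tfrac12\,m(x,y).\qquad∎$$

**THEOREM 2.1.** *For all integers $k,g\ge3$ there is a finite, simple, connected, unweighted graph $G$ with the following properties.*

(i) *The girth is at least $g$, and the diameter is less than $2g$.*

(ii) *One vertex has degree at least $k$, and all others have degree exactly $k$.*

(iii) *For every $1\le p<\infty$, with $q=\min\{p,2\}$, the graph embeds into $L_p$ with distortion at most $10^{1/q}(2g)^{1-1/q}$.*

*In particular, the Euclidean distortion of $G$ is at most $\sqrt{20g}$.*

*Proof.* Take $A$ from Lemma 2.1 with $\ell=2g$. Let $S\subseteq V(A)$ be a maximal set with pairwise distances at least $g$ in $A$, and put $h(x)=\rho_A(x,S)$. By maximality, $h(x)<g$ for every $x$. Obtain $G$ by identifying all vertices of $S$ to one vertex $o$.

A cycle of $G$ that avoids $o$ is a cycle of $A$. A cycle through $o$ comes either from a cycle of $A$, or from a path between two distinct vertices of $S$. In each case its length is at least $g$. The same argument excludes loops and parallel edges. Every vertex is at distance less than $g$ from $o$, which has degree $k|S|$. This proves (i) and (ii).

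We now compute the metric of $G$. By considering paths that do and do not pass through $o$, we get
$$\rho_G(x,y)=\min\{\rho_A(x,y),\ h(x)+h(y)\}.$$
If $|x+y|<2g$, then $\rho_A(x,y)=|x+y|$. Otherwise both of these quantities exceed $h(x)+h(y)$. Therefore
$$\rho_G(x,y)=\min\{|x+y|,\ h(x)+h(y)\}.$$

Since $h(x)=\rho_G(x,o)$, we have $|h(x)-h(y)|\le\rho_G(x,y)\le|x+y|$. So Lemma 2.2 applies. The resulting map $\Phi$ vanishes on $S$, and is thus well defined on $V(G)$.

Let $1\le p\le2$, and let $f(x)$ be the indicator function of the region under the graph of $\Phi(x)$. Then $\|f(x)-f(y)\|_p^p=\|\Phi(x)-\Phi(y)\|_1$, so
$$\tfrac12\,\rho_G(x,y)\le\|f(x)-f(y)\|_p^p\le5\,\rho_G(x,y). \tag{2.2}$$
For distinct vertices $1\le\rho_G(x,y)<2g$, and hence
$$2^{-1/p}(2g)^{1/p-1}\le\frac{\|f(x)-f(y)\|_p}{\rho_G(x,y)}\le5^{1/p}.$$
This gives (iii) for $p\le2$. For $p>2$ we use the case $p=2$ and the isometric embedding of $\ell_2$ into $L_p$. ∎

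### 2.3 Optimality

The matching lower bound uses Markov type, as in [LMN02]. We repeat the argument to make clear that it does not need regularity.

**LEMMA 2.3.** ([Bal92, NPSS06]) *Let $1\le p<\infty$ and $q=\min\{p,2\}$. For every stationary reversible Markov chain $(Z_t)$ on a finite set, every map $f$ from that set to $L_p$, and every integer $t\ge1$,*
$$\mathbb E\|f(Z_t)-f(Z_0)\|_p^q\le M_p^q\,t\;\mathbb E\|f(Z_1)-f(Z_0)\|_p^q.$$
*Here $M_p=1$ for $p\le2$, and $M_p=4\sqrt{p-1}$ for $p>2$.*

**THEOREM 2.2.** *Fix $1\le p<\infty$ and $k\ge3$. Among finite connected graphs of girth at least $g$ and minimum degree at least $k$, the least $L_p$ distortion is $\Theta(g^{1-1/\min(p,2)})$. The implied constants depend only on $p$.*

*Proof.* The upper bound is Theorem 2.1. For the lower bound, let $G$ be such a graph, let $(Z_t)$ be its stationary simple random walk, and let $T=\lfloor g/2\rfloor$.

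For $t<T$, the distance $j=\rho_G(Z_0,Z_t)$ satisfies $2j+1<g$. Therefore all but at most one of the neighbors of $Z_t$ are at distance $j+1$ from $Z_0$. Each step increases the expected distance by at least $1/3$, so $\mathbb E\,\rho_G(Z_0,Z_T)\ge T/3$.

Suppose that $\rho_G(x,y)/\Delta\le\|f(x)-f(y)\|_p\le\rho_G(x,y)$ for all $x,y$. Lemma 2.3 and Jensen's inequality give $T/(3\Delta)\le M_pT^{1/q}$. Thus $\Delta\ge T^{1-1/q}/(3M_p)$. ∎

## 3 Spanners at a single scale

**DEFINITION 3.1.** (UNIT-SCALE SPANNER) *Let $X$ be a finite subset of a normed space. A weighted undirected graph $H$ with $X\subseteq V(H)$ is a unit-scale $c$-spanner if, for all $x,y\in X$:*

(i) $\rho_H(x,y)\ge\|x-y\|$.

(ii) *If $\|x-y\|\le1$, then $\rho_H(x,y)\le c$.*

*We write $\lambda(X,c)=\max_{x\in X}|\{y\in X:\|x-y\|\le c\}|$.*

Every spanner of dilation $c$ is a unit-scale $c$-spanner. The lower bounds below therefore apply to ordinary spanners as well.

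### 3.1 Lower bound for any number of hops

**LEMMA 3.1.** *Let $G$ be a finite connected graph of girth at least $g$, and let $f$ be an injective map from $V(G)$ to a normed space. Suppose that $\|f(x)-f(y)\|\le1$ for every edge $xy$, and that $\|f(x)-f(y)\|>2c$ whenever $\rho_G(x,y)\ge g/3$. Then for every $Y\subseteq V(G)$, every unit-scale $c$-spanner of $f(Y)$ has at least $|E(G[Y])|$ edges.*

*Proof.* Identify $Y$ with $f(Y)$, and let $H$ be such a spanner. For each edge $e$ of $G[Y]$, fix a path $P_e$ in $H$ of length at most $c$ between its endpoints. Let $H'$ be the union of these paths.

For $w\in V(H')$, let $\pi(w)$ be a point of $Y$ nearest to $w$ in $H$. Then $\rho_H(w,\pi(w))\le c/2$, and $\pi$ fixes the points of $Y$. If $w,w'$ lie on the same path $P_e$, then $\rho_H(\pi(w),\pi(w'))\le2c$. Since $H$ does not contract distances,
$$\rho_G(\pi(w),\pi(w'))<g/3. \tag{3.1}$$

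For vertices $a,b$ with $\rho_G(a,b)<g/3$, let $[a,b]\in\mathbb F_2^{E(G)}$ be the edge set of the unique shortest path between them. If $a,b,b'$ are pairwise at distance less than $g/3$, then
$$[a,b]+[b,b']=[a,b']. \tag{3.2}$$
Indeed, the sum of the three paths has all degrees even and has fewer than $g$ edges, so it is empty.

Define a linear map $L:\mathbb F_2^{E(H')}\to\mathbb F_2^{E(G)}$ by $L(ww')=[\pi(w),\pi(w')]$. Let $e=xy$ be an edge of $G[Y]$. By (3.1), we may apply (3.2) along $P_e$ with $a=x$. This gives $L(P_e)=[x,y]=e$. The image of $L$ thus contains every edge of $G[Y]$, and
$$|E(H)|\ge\operatorname{rank}L\ge|E(G[Y])|.\qquad∎$$

**COROLLARY 3.1.** *For all integers $k,g\ge3$ there is a finite Euclidean set $X$ on which a star has dilation at most $9\sqrt g$, while every spanner with fewer than $k|X|/2$ edges has dilation at least $\sqrt g/11$.*

*Proof.* Use the map in (2.2) with $p=2$, divided by $\sqrt5$. Edges have length at most 1. Vertices at distance at least $g/3$ are mapped at least $\sqrt{g/30}$ apart. So Lemma 3.1 applies whenever $c<\sqrt{g/120}$. The spread of the image is at most $\sqrt{20g}$, and the dilation of a star is at most twice the spread. ∎

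**THEOREM 3.1.** *Let $1\le p\le2$ and $c\ge1$. There are finite sets $X\subset\ell_p$, with $\lambda=\lambda(X,c)$ arbitrarily large, for which every unit-scale $c$-spanner has at least $\frac38|X|\lambda^{1/c^p}$ edges. Steiner vertices and any number of hops are allowed.*

*Proof.* Choose integers $k\ge3$ and $\ell>3(2c)^p$. Let $A$ be the graph of Lemma 2.1, and let $X=V(A)$, so that $\|x-y\|_p^p=|x+y|$.

If $\rho_A(x,y)\ge\ell/3$, then $|x+y|\ge\ell/3>(2c)^p$. By Lemma 3.1, at least $k|X|/2$ edges are needed.

If $\|x-y\|_p\le c$, then $\rho_A(x,y)=|x+y|\le c^p$. Therefore $k+1\le\lambda\le(k+1)^{c^p}$. It follows that
$$\frac k2\ge\frac38(k+1)\ge\frac38\lambda^{1/c^p},$$
and that $\lambda$ tends to infinity with $k$. ∎

### 3.2 A matching 2-hop spanner

Let $Q(u)$ be the probability that a standard normal variable exceeds $u$. For $a,u\ge0$ we have
$$Q(a+u)\le e^{-u^2/2}Q(a),\qquad Q(a)\ge\tfrac17e^{-a^2}. \tag{3.3}$$
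The first bound follows by shifting the variable of integration. The second follows by integrating over $[a,a+1]$.

We use min-wise hashing [Bro97] applied to Gaussian densities.

**LEMMA 3.2.** *Let $1\le p\le2$, let $X\subset\ell_p$ be finite, and let $a>0$. There is a random function $\eta$ on $X$ such that any two points $x,y$ at distance $r$ satisfy*
$$Q(ar^{p/2})\le\Pr[\eta(x)=\eta(y)]\le2Q(ar^{p/2}).$$

*Proof.* By Schoenberg's theorem [Sch38], there is a map $\psi:X\to\mathbb R^d$ with $\|\psi(x)-\psi(y)\|_2=\|x-y\|_p^{p/2}$. Let $R_x\subset\mathbb R^{d+1}$ be the region under the Gaussian density with mean $2a\psi(x)$ and identity covariance. Each region has volume 1, and $R_x\cap R_y$ has volume $2\theta$, where $\theta=Q(ar^{p/2})\le1/2$.

Draw independent uniform points from $\bigcup_xR_x$, and let $\eta(x)$ be the first one that lies in $R_x$. The collision probability is the volume of $R_x\cap R_y$ divided by that of $R_x\cup R_y$. This equals $\theta/(1-\theta)$, which lies in $[\theta,2\theta]$. ∎

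**THEOREM 3.2.** *Let $1\le p\le2$ and $c\ge16$. Let $X\subset\ell_p$ have $n$ points, with $\lambda=\lambda(X,c)\ge2$. Then $X$ has a 2-hop unit-scale $c$-spanner, without Steiner vertices, that has $O(n\lambda^{128/c^p}\log\lambda)$ edges.*

*Proof.* Fix an ordering of $X$, and set $a=8\sqrt{2\ln(4\lambda)}/c^{p/2}$. One round of the construction is as follows. Sample $\eta$ from Lemma 3.2. Let the *center* of $x$ be the first point $z\in X$ with $\eta(z)=\eta(x)$ and $\|z-x\|_p\le c/2$. Join each point to its center by an edge of their true distance. Two points with the same center are then connected within length $c$.

Fix $x,y$ with $\|x-y\|_p\le1$. They have the same hash value with probability at least $Q(a)$. If they do, and their centers differ, then some point $z$ with that value is within distance $c/2$ of exactly one of them. Such a point satisfies $c/4\le\|z-x\|_p\le c$. There are at most $\lambda$ candidates for $z$, so $x$ and $y$ have the same center with probability at least
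$$Q(a)-2\lambda\,Q\!\left(a(c/4)^{p/2}\right).$$

Since $(c/4)^{p/2}\ge2$, we have
$$a(c/4)^{p/2}-a\ge ac^{p/2}/8=\sqrt{2\ln(4\lambda)}.$$
By (3.3), the probability above is at least $Q(a)/2$.

Perform $m=\lceil2\ln\lambda/Q(a)\rceil$ independent rounds. A given pair at distance at most 1 fails in every round with probability at most $1/\lambda$. There are at most $n\lambda$ such pairs, so for some outcome at most $n$ of them fail. We join those pairs directly. The total number of edges is at most $(m+1)n$. By (3.3),
$$1/Q(a)\le7(4\lambda)^{128/c^p}=O(\lambda^{128/c^p}),$$
which gives the claimed bound. ∎

## 4 Regular graphs and the number of points

The vertex of large degree in Theorem 2.1 allows a very large graph to have small diameter. In a regular graph, low distortion instead forces a small dense subgraph. This turns the girth argument into a bound in terms of $n$.

**THEOREM 4.1.** *Let $G$ be a finite connected $k$-regular graph, with $k\ge3$ and girth at least $g$, that embeds into $\ell_2$ with distortion $\Delta$. Then there is a Euclidean set of $n>k^{3/4}/16$ points on which every spanner of dilation less than $g/(6\Delta)$ has at least*
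$$\tfrac1{32}\,n^{1+1/(200\Delta^2)}$$
*edges. Steiner vertices and any number of hops are allowed.*

*Proof.* Normalize the embedding $f$ so that $\rho_G(x,y)/\Delta\le\|f(x)-f(y)\|_2\le\rho_G(x,y)$. Let $t=\lceil64\Delta^2\rceil$. By Lemma 2.3, the stationary simple random walk satisfies
$$\mathbb E\,\rho_G(Z_0,Z_t)^2\le\Delta^2t.$$
Hence there is a vertex $x$ from which a walk of $t$ steps ends within distance $2\Delta\sqrt t\le t/4$, with probability at least $3/4$. Let $\mu$ be the distribution of its endpoint. There are at most $(k+1)^{t/4}$ vertices within that distance, so the Cauchy–Schwarz inequality gives
$$\|\mu\|_2\ge\tfrac34(k+1)^{-t/8}.$$

Let $W$ be the ball of radius $t$ around $x$, and let $M$ be the adjacency matrix of $G[W]$. Walks of $t$ steps from $x$ stay in $W$, so $M^te_x=k^t\mu$. Therefore
$$\|M\|\ge(3/4)^{1/t}\,k\,(k+1)^{-1/8}\ge k^{7/8}/2. \tag{4.1}$$

Choose $Y\subseteq W$ so that the minimum degree $\delta$ of $G[Y]$ is as large as possible. By repeatedly removing a vertex of minimum degree, we can orient $G[W]$ with all out-degrees at most $\delta$. Thus $M=N+N^T$, where $N$ is nonnegative, with row sums at most $\delta$ and column sums at most $k$. It follows that $\|M\|\le2\sqrt{\delta k}$. By (4.1), $\delta\ge k^{3/4}/16$.

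Let $n=|Y|$. Then $\delta<n\le(k+1)^t\le k^{2t}$. Since $t\le65\Delta^2$,
$$|E(G[Y])|\ge\frac{nk^{3/4}}{32}\ge\frac{n^{1+3/(8t)}}{32}\ge\frac{n^{1+1/(200\Delta^2)}}{32}.$$
Vertices at distance at least $g/3$ are mapped at least $g/(3\Delta)$ apart. Lemma 3.1, applied to $f(Y)$, completes the proof. ∎

**COROLLARY 4.1.** *Suppose that there is a constant $C$ such that, for every $g$ and infinitely many $k$, some finite connected $k$-regular graph of girth at least $g$ has Euclidean distortion at most $C\sqrt g$. Then for every $c\ge1$ there are arbitrarily large $n$-point Euclidean sets on which dilation $c$ requires $\Omega(n^{1+\Omega(1/c^2)})$ edges.*

*Proof.* Apply Theorem 4.1 with $g=\lfloor36C^2c^2\rfloor+1$ and $\Delta=C\sqrt g$, and let $k$ grow. ∎

We do not know whether the hypothesis of Corollary 4.1 holds.
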